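# Active Learning with Response-Dependent Costs: Surrogate Algorithms and Nearly Tight Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In many active learning tasks, the price of a query depends on its answer. We study how well an efficient learner can approximate the cheapest strategy for identifying one of $m$ hypotheses. With two possible responses, a factor $O(\log m)$ is known for the worst-case cost. With three or more, the best known factor is $O(\min\{m, r\log m\})$, where $r$ measures the spread of a query's prices. It has been open whether an efficient algorithm can do substantially better. We show that none can. Under the randomized Exponential Time Hypothesis, every polynomial-time learner loses a factor $\Omega(\min\{m,r\}/\log^7 m)$, even with three labels whose prices are $1$, $1$ and $r$. The same bound holds for the average cost under the uniform prior. Using modular surrogates, we give average-case algorithms that match it up to polylogarithmic factors, and we extend the upper bounds to submodular costs with a surrogate used in robust submodular optimization.

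## 1 Introduction

Active learning identifies an unknown hypothesis through adaptively chosen queries. Let $V$ be a set of $n$ queries and $Y$ a set of responses. Let $H$ be a set of $m\ge2$ distinct functions $h:V\to Y$, given as a table. A *strategy* $\mathcal T$ is a decision tree that sends distinct hypotheses to distinct leaves. Its *transcript* $X_{\mathcal T}(h)\subseteq V\times Y$ is the set of query–response pairs seen when the target is $h$.

Transcripts are priced by a monotone submodular function $f:2^{V\times Y}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write $c(q,y)=f(\{(q,y)\})$ and $c(X)=\sum_{(q,y)\in X}c(q,y)$. The standard model is the *modular* one, $f=c$. Given a positive prior $\pi$ on $H$, we consider two problems:

$$
\text{Problem 1: }\ \min_{\mathcal T}\max_{h\in H} f(X_{\mathcal T}(h)),
\qquad
\text{Problem 2: }\ \min_{\mathcal T}\sum_{h\in H}\pi(h)f(X_{\mathcal T}(h)).
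$$

We call them **Worst-RDC** and **Avg-RDC**, for response-dependent costs. Their optimal values satisfy $\mathrm{OPT}_a\le \mathrm{OPT}_w$.

**Relation to robust optimization.** Each hypothesis induces its own cost function on sets of queries, $f_h(Q)=f(\{(q,h(q)):q\in Q\})$. If $Q$ must be fixed in advance, Problem 1 minimizes $\max_h f_h(Q)$ subject to covering constraints. This is an instance of the Robust-SCSC problem of Iyer (2019). The central idea of that paper is to replace a family of cost functions by a simple surrogate, such as an element-wise maximum, an average or a modular upper bound, and to pay for the distortion.

We use the modular upper bound to handle submodular costs. For adaptive strategies, the family shrinks as hypotheses are eliminated. A query that looks expensive now may therefore become cheap later. Our main result is that no efficient algorithm can exploit this effect in general, so the distortion of the surrogates is essentially unavoidable.

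### 1.1 Motivating Applications

**Diagnosis with adverse reactions:** A test may come back negative, come back positive, or cause a costly reaction. A good protocol first rules out the conditions under which the reaction occurs. Our hard instances have exactly this form.

**Auditing and multiclass annotation:** Investigating an honest transaction can cost more than investigating a fraudulent one (Sabato, Sarwate and Srebro, 2013). Likewise, one class in a labeling task may require a specialist while the others do not.

### 1.2 Related Work

**Response-Independent Costs:** When prices do not depend on responses, logarithmic factors are achievable for both objectives (Dasgupta, 2004; Guillory and Bilmes, 2009; Golovin and Krause, 2011). A factor $\Omega(\log m)$ is NP-hard for the worst case (Laber and Nogueira, 2004) and for the average case with general priors (Chakaravarthy et al., 2007). To our knowledge, these were also the strongest hardness bounds for Problems 1 and 2 with modular costs.

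**Response-Dependent Costs:** Saettler, Laber and Cicalese (2015) gave an $O(\log m)$-approximation for modular Worst-RDC with two responses, and an $m$-approximation in general. Sabato (2016) gave a greedy algorithm with factor $r(1+\ln m)$, where $r$ is the cost ratio defined in Section 2. She showed that it is nearly optimal among *greedy* algorithms. These works leave open whether other efficient algorithms can avoid the linear dependence on $m$ or $r$.

**Hardness of Monotone Problems:** Minimum Monotone Satisfying Assignment and its special case Red-Blue Set Cover are NP-hard to approximate within $2^{\log^{1-\epsilon}N}$ on instances of size $N$ (Dinur and Safra, 2004; Carr et al., 2000). Chlamtáč, Makarychev and Vakilian (2023) give algorithms and conditional lower bounds for them.

Our reduction borrows four known devices:

- Hashing to isolate the elements of a small solution comes from Marx (2013).
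- Checking encoded rows against random columns is standard in proof systems (e.g., Ames et al., 2017).
- Representing items by random sets of cells follows Bloom (1970) and the use of dispersers by Umans (1999).
- Subexponential reductions from short PCPs appear in Aaronson, Impagliazzo and Moshkovitz (2014).

### 1.3 Our Contributions

- **Nearly tight hardness.** Under the randomized Exponential Time Hypothesis (ETH), neither problem admits a factor $o(\min\{m,r\}/\log^7m)$ (Theorem 3). Thus the algorithms of Saettler et al. and of Sabato are optimal among all efficient algorithms, up to polylogarithmic factors. The new ingredient is a sequence of layers of doubling size, in which each cell both stores items and carries a random check on the next layer.
- **NP-hardness with few queries.** Even with $O(m)$ queries, a factor $2^{\log^{1-\epsilon}m}$ is NP-hard (Theorem 6).
- **Algorithms.** For modular Avg-RDC we obtain the factor $\min\{m-1,\ r(1+2\ln(1/\pi_{\min}))\}$ (Theorems 7 and 8). This is logarithmic for two responses, whatever their prices. The bounds for both problems extend to submodular costs (Theorem 7 and Corollary 10).

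## 2 Preliminaries

All logarithms written $\log$ have base two.

**Restriction:** A query is *informative* on $S\subseteq H$ if it is not constant on $S$. To *restrict* a strategy to $S$, delete the nodes that no member of $S$ reaches. Then skip every query that is constant on the members of $S$ reaching it. The result has at most $|S|-1$ internal nodes, and each of its transcripts is contained in the original one. By monotonicity of $f$, we may assume that an optimal strategy is already restricted to $H$.

**Cost Ratio:** For a query $q$, fix a cheapest response $y_q$. Put $a_q=c(q,y_q)$ and $b_q=\min_{y\ne y_q}c(q,y)$. Following Sabato (2016), the *cost ratio* is the least $r\ge1$ such that $c(q,y)\le rb_q$ for all $q,y$. It is infinite if no such number exists. With two responses, $r=1$.

**Curvature:** Let $\kappa=1-\min_j\,[f(V\times Y)-f((V\times Y)\setminus j)]/f(j)$, where the minimum is over elements $j$ with $f(j)>0$. Define $K(t,\kappa)=t/(1+(1-\kappa)(t-1))$. This is nondecreasing in $t\ge1$.

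**Lemma 1** (Iyer, Jegelka and Bilmes, 2013). *For every nonempty $X$, $f(X)\le c(X)\le K(|X|,\kappa)f(X)$.*

**Randomized ETH:** The hypothesis states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3SAT on $N$ variables in time $2^{\delta N}$. Call a 3CNF formula *$\gamma$-far* if every assignment violates at least a $\gamma$ fraction of its clauses.

The sparsification lemma (Impagliazzo, Paturi and Zane, 2001) lets us assume $O(N)$ clauses. Dinur's PCP theorem (2007) maps such a formula, in polynomial time, to one of size $N\,\mathrm{polylog}\,N$. Satisfiable formulas stay satisfiable, and unsatisfiable ones become $\gamma$-far for an absolute constant $\gamma>0$. We use the following consequence.

**Lemma 2.** *Under randomized ETH, no bounded-error algorithm running in time $2^{O(\nu^{0.9})}$ distinguishes satisfiable from $\gamma$-far 3CNF formulas with at most $\nu$ variables and clauses.*

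| Setting | Hardness | Worst-RDC | Avg-RDC |
|---|---|---|---|
| Modular, two responses | $\Omega(\log m)$ † | $\lambda_w$ † | $\lambda_a$ |
| Modular, three or more | $\Omega(\min\{m,r\}/\log^7m)$ | $\min\{m-1,\ r\lambda_w\}$ † | $\min\{m-1,\ r\lambda_a\}$ |
| Submodular, three or more | $\Omega(\min\{m,r\}/\log^7m)$ | $\min\{m-1,\ Kr\lambda_w\}$ | $\min\{m-1,\ Kr\lambda_a\}$ |

*Table 1: Hardness and approximation factors. Here $\lambda_w=1+\ln m$, $\lambda_a=1+2\ln(1/\pi_{\min})$ and $K=K(m-1,\kappa)$. Entries marked † come from earlier work.*

## 3 Worst-RDC and Avg-RDC

We treat the two problems together, beginning with hardness and then turning to the surrogates.

### 3.1 Hardness of Worst-RDC and Avg-RDC

**Theorem 3.** *Assume randomized ETH. There is a constant $C$ such that the following holds for every integer function $r=r(m)\ge\log^8m$ computable in time $\mathrm{poly}(m)$. Consider modular instances with the uniform prior and responses $0,1,2$, priced $1,1,r$ for every query. No bounded-error algorithm running in time $\mathrm{poly}(m,n)$ distinguishes between*

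$$
\mathrm{OPT}_w\le C\log^6m
\qquad\text{and}\qquad
\mathrm{OPT}_a\ge\frac{\min\{m,r\}}{8\log m}.
$$

*Hence neither problem has a randomized polynomial-time approximation algorithm with factor $o(\min\{m,r\}/\log^7m)$.*

The instance will contain queries that simply read off the target's name. They become cheap once the learner knows whether the target belongs to a special layer of hypotheses. Testing part of that layer cheaply requires first ruling out part of the next layer, and so on. A satisfying assignment gives a short route through the layers. If the formula is far from satisfiable, the required work doubles at each layer.

We need two lemmas before proving the theorem. Let $\varphi$ be a formula as in Lemma 2, with $\nu\ge2$, and set

$$
t=\lceil\nu^{1/10}\rceil,\qquad s=t^5,\qquad k=t^2,\qquad M=2^{k+4}.
$$

After adding unused variables, arrange the variables in an $s\times s$ array. An assignment $\sigma$ then has rows $\sigma_1,\dots,\sigma_s\in\{0,1\}^s$.

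Fix a code $\mathrm{Enc}:\{0,1\}^s\to\{0,1\}^{6s}$ in which distinct codewords differ in at least a quarter of their positions. A Hamming ball of radius $1.5s$ in $\{0,1\}^{6s}$ has at most $2^{4.9s}$ points, so a greedy search finds such a code in time $2^{O(s)}$.

**Items.** A *row item* is a triple $(\mathrm{row},i,a)$ with $i\in[s]$ and $a\in\{0,1\}^s$. A *column item* is a triple $(\mathrm{col},j,b)$ with $j\in[6s]$ and $b\in\{0,1\}^s$. The set $U$ of all items has size $7s2^s$. An assignment $\sigma$ determines a set $U_\sigma$ of $7s$ items:

$$
(\mathrm{row},i,\sigma_i)\ \ (i\in[s]),
\qquad
\big(\mathrm{col},j,(\mathrm{Enc}(\sigma_i)_j)_{i\in[s]}\big)\ \ (j\in[6s]).
$$

**Checks.** Choose integers $d=O(k)$ and $D=O(k^2)$ with

$$
M^2(3/4)^d\le2^{-17},\qquad M^d(1-\gamma)^D\le2^{-17}.
$$

A random *check* consists of $d$ column indices and $D$ clauses of $\varphi$, all uniform and independent. A *witness* for the check is a set of items. It contains one column item for each distinct sampled index, and one row item for each row containing a variable of a sampled clause. It must satisfy two conditions:

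1. Each of its row items $(\mathrm{row},i,a)$ *agrees* with each of its column items $(\mathrm{col},j,b)$, meaning that $\mathrm{Enc}(a)_j=b_i$.
2. Its row items satisfy all the sampled clauses.

A check has at most $2^{s(d+3D)}$ witnesses. If $\sigma$ satisfies $\varphi$, then $U_\sigma$ contains a witness for every check.

**Lemma 4.** *Suppose that $\varphi$ is $\gamma$-far, and fix $A\subseteq U$ with $|A|\le M$. The probability that $A$ contains a witness for a random check is at most $2^{-16}$.*

*Proof.* Sample the column indices first. Two distinct codewords coincide on all of them with probability at most $(3/4)^d$. So, except with probability $M^2(3/4)^d\le2^{-17}$, the sampled columns distinguish the encodings of every two distinct row items of $A$ with the same row index. Fix column indices with this property.

A *selection* $\beta$ picks one column item of $A$ for each distinct sampled index. There are at most $M^d$ selections. For each $\beta$ and $i$, at most one item $(\mathrm{row},i,a)\in A$ agrees with all of $\beta$. Let the $i$-th row of $\sigma^\beta$ be this $a$ if it exists, and zero otherwise. The assignments $\sigma^\beta$ are now fixed, and the clauses have not yet been sampled.

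If a witness inside $A$ has column items $\beta$, then its row items are rows of $\sigma^\beta$. Hence $\sigma^\beta$ satisfies all $D$ sampled clauses. The probability that this happens for some $\beta$ is at most $M^d(1-\gamma)^D\le2^{-17}$. ∎

**Layers and guards.** Take disjoint sets $Z_0,\dots,Z_k$ of *cells*, with $|Z_\ell|=2^{\ell+3}$. Make the following random choices independently.

- For $1\le\ell\le k$ and $u\in U$, draw $2s$ uniform cells of $Z_\ell$ with replacement, and call the resulting set $B_\ell(u)$. Write $B_\ell(A)=\bigcup_{u\in A}B_\ell(u)$.
- For $0\le\ell<k$, give each cell $z\in Z_\ell$ its own random check.

For $\ell<k$, the *guards* of $z\in Z_\ell$ are the sets $B_{\ell+1}(W)$, where $W$ ranges over the witnesses for its check. A cell of $Z_k$ has one guard, the empty set.

**Lemma 5.** *If $\varphi$ is $\gamma$-far, then with probability at least $0.98$ the following holds. For every $\ell<k$ and every $E\subseteq Z_{\ell+1}$ with $|E|\le|Z_{\ell+1}|/2$, fewer than $|Z_\ell|/4$ cells of $Z_\ell$ have a guard contained in $E$.*

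*Proof.* For such a set $E$, put $A(E)=\{u\in U:B_{\ell+1}(u)\subseteq E\}$. Each item lies in $A(E)$ independently, with probability at most $2^{-2s}$. Since $s\ge32$,

$$
\Pr[|A(E)|\ge M]\le(|U|2^{-2s})^M\le2^{-M}.
$$

Every layer has at most $M/2$ cells, so there are at most $k2^{M/2}$ pairs $(\ell,E)$. Except with probability $k2^{-M/2}<0.01$, all the sets $A(E)$ therefore have size less than $M$. Fix sets $B_\ell(u)$ for which this holds.

A cell of $Z_\ell$ has a guard inside $E$ exactly when $A(E)$ contains a witness for its check. For fixed $E$, these events are independent across cells. By Lemma 4, each has probability at most $2^{-16}$. Writing $w=|Z_\ell|$, the probability that at least $w/4$ of them occur is at most

$$
2^w(2^{-16})^{w/4}=2^{-3w}.
$$

There are at most $2^{2w}$ choices of $E$. Summing over layers bounds the remaining failure probability by $\sum_{\ell\ge0}2^{-2^{\ell+3}}<0.01$. ∎

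We now prove Theorem 3.

*Proof.* **The instance.** Place $2^{k-\ell}$ hypotheses in each cell of $Z_\ell$. Each layer then holds $L=2^{k+3}$ hypotheses, and $m=(k+1)L$. Give the hypotheses distinct binary names of length $\lceil\log m\rceil$. There are three kinds of queries.

- For each cell $z$ and each guard $\Gamma$ of $z$, the *probe* $(z,\Gamma)$ returns $1$ on the hypotheses in $z$. It returns $2$ on the hypotheses in cells of $\Gamma$, and $0$ on all others.
- For each bit position, an *outer name query* returns $2$ on layer $0$. On the other layers it returns that bit of the name.
- For each bit position, an *inner name query* returns that bit of the name on layer $0$. On the other layers it returns $2$.

Probes are well defined because $z\notin\Gamma$. The name queries separate all hypotheses. The whole table can be constructed in time

$$
2^{O(sk^2)}=2^{O(t^9)}=2^{O(\nu^{0.9})}.
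$$

**Case I: $\varphi$ has a satisfying assignment $\sigma$.** Probe the cells of $B_k(U_\sigma)$, then those of $B_{k-1}(U_\sigma)$, and so on down to $B_1(U_\sigma)$. Finally, probe all eight cells of $Z_0$. For a cell in layer $\ell<k$, use the guard given by a witness contained in $U_\sigma$. Stop probing at the first response $1$.

Each guard used in layer $\ell<k$ lies inside $B_{\ell+1}(U_\sigma)$. All cells of that set have already been probed with response $0$, so the target is in none of them. Thus no probe returns $2$.

If some probe returns $1$, we know the target's cell. If none does, the target lies outside layer $0$. Either way, we can read its name using the appropriate kind of name query, without receiving a $2$. Since $|B_\ell(U_\sigma)|\le14s^2=14k^5$ and $k\le\log m$,

$$
\mathrm{OPT}_w\le14k^6+8+\lceil\log m\rceil\le C\log^6m.
$$

**Case II: $\varphi$ is $\gamma$-far.** Assume the conclusion of Lemma 5 and consider any strategy. Add empty leaves where necessary, so that each internal node has a child for every response. Follow the branch on which all responses are $0$. Stop upon reaching a leaf or a name query, or after $L/4$ probes, whichever comes first.

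Say that a probe $(z,\Gamma)$ *touches* $z$ and the cells of $\Gamma$. Let $E_\ell$ be the set of cells of $Z_\ell$ touched before we stop. The hypotheses in a touched cell leave the branch at the first probe touching that cell. Let $R_\ell\subseteq E_\ell$ consist of the cells whose hypotheses leave with response $2$.

Suppose first that $|R_\ell|>|Z_\ell|/4$ for some $\ell$. Then more than $L/4$ hypotheses pay at least $r$, so the average cost is at least $r/(4(k+1))$.

Suppose instead that $|R_\ell|\le|Z_\ell|/4$ for every $\ell$. We show by downward induction that $|E_\ell|\le|Z_\ell|/2$.

- For $\ell=k$, each probe causes at most one cell to leave with response $1$. Hence $|E_k\setminus R_k|\le L/4=|Z_k|/4$.
- For $\ell<k$, each $z\in E_\ell\setminus R_\ell$ was the subject of a probe $(z,\Gamma)$. That probe touches all of $\Gamma$, so $\Gamma\subseteq E_{\ell+1}$. The induction hypothesis and Lemma 5 give $|E_\ell\setminus R_\ell|<|Z_\ell|/4$.

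Consequently, at least $L/2$ hypotheses from every layer reach the stopping point, which cannot be a leaf. If it is a name query of either kind, at least $L/2$ hypotheses receive response $2$. The average cost is then at least $r/(2(k+1))$. Otherwise, at least $m/2$ hypotheses have paid for $L/4$ probes, and the average cost is at least $L/8=m/(8(k+1))$.

In every case,

$$
\mathrm{OPT}_a\ge\frac{\min\{m,r\}}{8(k+1)}\ge\frac{\min\{m,r\}}{8\log m}.
$$

**Completing the reduction.** A polynomial-time distinguisher, applied to this instance, would run in time $2^{O(\nu^{0.9})}$ and contradict Lemma 2.

Finally, suppose that a randomized algorithm achieves expected factor $\rho=o(\min\{m,r\}/\log^7m)$ for either problem. Sample its random bits, run it against all $m$ targets, and compute its average cost. In Case I, Markov's inequality shows that this cost is at most $4\rho C\log^6m$ with probability at least $3/4$. For large $m$, that is below the lower bound of Case II. The algorithm would therefore distinguish the two cases. ∎

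The instances above have $2^{O(\log^{4.5}m)}$ queries. A simpler use of guards rules out polylogarithmic factors with only $O(m)$ queries, assuming just $\mathrm P\ne\mathrm{NP}$.

**Theorem 6.** *For every fixed $\epsilon\in(0,1)$, both problems are NP-hard to approximate within $2^{\log^{1-\epsilon}m}$. This holds with modular costs, three responses, the uniform prior and $n=O(m)$.*

*Proof.* An instance of Red-Blue Set Cover consists of red elements $R$, blue elements $B$, and a family $\mathcal S$ of subsets of $R\cup B$. Its value $\mathrm{opt}$ is the least number of red elements covered by a subfamily that covers $B$. By the hardness result quoted in Section 1.2, it suffices to preserve $\mathrm{opt}$ within a factor of two.

Let $H=R\cup B\cup F$, where $F$ contains $|R|+|B|+|\mathcal S|$ new hypotheses. Use the following queries.

- For each $e\in R$, a *red query* returns $1$ on $e$ and $0$ elsewhere.
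- For each $S\in\mathcal S$, a *set query* returns $1$ on $S\cap B$, $2$ on $S\cap R$, and $0$ elsewhere.
- Inner and outer name queries are as before, with $B$ in place of layer $0$.

Response $2$ costs $m|R|$. Responses $0$ and $1$ cost one on red queries and zero on all other queries.

Given an optimal cover, ask the red queries of the elements it covers, and then its set queries. Stop at the first response $1$. We now know whether the target lies in $B$, and can read its name for free. Response $2$ never occurs, so $\mathrm{OPT}_w\le\mathrm{opt}$.

Conversely, a strategy that receives response $2$ on some target has average cost at least $|R|\ge\mathrm{opt}$. Consider a strategy that never does. All of $F$ follows the zero branch to a first name query. This query must be outer, and no blue hypothesis may reach it. The set queries preceding it therefore cover $B$.

A red element of one of these sets must have left the branch before that set was queried. Without response $2$, it can leave only at its own red query. Every member of $F$ thus pays at least $\mathrm{opt}$. Since $|F|\ge m/2$, we obtain $\mathrm{OPT}_a\ge\mathrm{opt}/2$. ∎

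### 3.2 Max and Average Surrogate Based Algorithms

Let $S$ be the set of hypotheses consistent with the responses so far. We apply maximum and average surrogates, similar to those of Iyer (2019), to the cost functions of these hypotheses:

$$
\hat c_S(q)=\max_{h\in S}c(q,h(q)),
\qquad
\tilde c_S(q)=\sum_{h\in S}\pi(h)c(q,h(q)).
$$

**Theorem 7.** *Let $f$ be any monotone submodular cost. Always asking an informative query that minimizes $\hat c_S$ gives an $(m-1)$-approximation for Worst-RDC. Doing the same with $\tilde c_S$ gives an $(m-1)$-approximation for Avg-RDC.*

For modular Worst-RDC, this recovers the linear guarantee of Saettler et al. (2015).

*Proof.* Let $X^*(h)$ be the transcripts of an optimal strategy for the problem at hand. For $|S|\ge2$, let $q^*$ be the root of its restriction to $S$. This query is informative on $S$, and $(q^*,h(q^*))\in X^*(h)$ for every $h\in S$. Monotonicity gives $c(q^*,h(q^*))\le f(X^*(h))$.

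The chosen query therefore has $\hat c_S\le\mathrm{OPT}_w$ in the first algorithm, and $\tilde c_S\le\mathrm{OPT}_a$ in the second. The resulting tree has at most $m-1$ internal nodes. Use $f\le c$, and sum along a path in the first case and over all internal nodes in the second. ∎

### 3.3 Algorithms with Modular Costs

When $r$ is small, a better surrogate keeps just two prices for each query:

$$
c'(q,y)=\begin{cases}a_q&\text{if }y=y_q,\\ b_q&\text{otherwise.}\end{cases}
$$

It satisfies $c'\le c\le rc'$. For $S\subseteq H$, define the *price* $P(q,S)=\sum_{h\in S}\pi(h)c'(q,h(q))$. Give each unordered pair $\{h,h'\}$ of distinct hypotheses the weight $\pi(h)\pi(h')$. Let $\Phi(S)$ be the total weight of the pairs in $S$, and let the *gain* $G(q,S)$ be the weight of those that $q$ separates.

At $S$, the algorithm asks an informative query $q_S$ minimizing $P(q,S)/G(q,S)$.

**Theorem 8.** *Let $\mathcal T$ be the resulting strategy. For every strategy $\mathcal T^*$,*

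$$
\sum_h\pi(h)c(X_{\mathcal T}(h))\le r\Big(1+2\ln\frac1{\pi_{\min}}\Big)\sum_h\pi(h)c(X_{\mathcal T^*}(h)).
$$

The reason is that, with two prices, eliminating hypotheses never improves a query's price per unit of gain.

**Lemma 9.** *If $S'\subseteq S$ and $q$ is informative on $S'$, then*

$$
\frac{P(q,S')}{G(q,S')}\ge\frac{P(q,S)}{G(q,S)}.
$$

*Proof.* We first recall that $g(S)=G(q,S)/\pi(S)$ is nondecreasing in $S$, a fact familiar from generalized binary search (Dasgupta, 2004; Golovin and Krause, 2011). Let $p_y$ be the prior mass in $S$ with response $y$, and put $p=\sum_yp_y$. Then $2g=p-\sum_yp_y^2/p$, and

$$
\frac{\partial(2g)}{\partial p_y}=1-\frac{2p_y}{p}+\frac{\sum_zp_z^2}{p^2}\ge\Big(1-\frac{p_y}{p}\Big)^2\ge0.
$$

Now put $S^+=\{h\in S:h(q)\ne y_q\}$. This set is nonempty whenever $q$ is informative on $S$. We have

$$
P(q,S)=a_q\pi(S)+(b_q-a_q)\pi(S^+),
\qquad
G(q,S)=\pi(S^+)\big(\pi(S\setminus S^+)+g(S^+)\big).
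$$

Hence

$$
\frac{P(q,S)}{G(q,S)}=\frac{a_q}{g(S)}+\frac{b_q-a_q}{\pi(S\setminus S^+)+g(S^+)}.
$$

Both numerators are nonnegative constants. Both denominators are positive and nondecreasing in $S$. ∎

We now prove Theorem 8.

*Proof.* Write $c^*(h)=c(X_{\mathcal T^*}(h))$. Fix an internal node $S$ of $\mathcal T$, and restrict $\mathcal T^*$ to $S$. Every pair in $S$ is separated at exactly one node of this restriction, so its gains sum to $\Phi(S)$. Since $c'\le c$, its prices sum to at most $\sum_{h\in S}\pi(h)c^*(h)$.

By Lemma 9 and the choice of $q_S$, each node of the restriction has price-to-gain ratio at least $P(q_S,S)/G(q_S,S)$. Therefore

$$
P(q_S,S)\le\frac{G(q_S,S)}{\Phi(S)}\sum_{h\in S}\pi(h)c^*(h).
$$

Summing over the internal nodes of $\mathcal T$ gives

$$
\sum_h\pi(h)c'(X_{\mathcal T}(h))\le\sum_h\pi(h)c^*(h)\sum_{S\ni h}\frac{G(q_S,S)}{\Phi(S)}.
$$

Let $H=S_0\supset\dots\supset S_J$ be the internal nodes on the path of $h$. The last term of the inner sum is at most $1$. For $j<J$, we have $G(q_{S_j},S_j)\le\Phi(S_j)-\Phi(S_{j+1})$, so the $j$-th term is at most $\ln(\Phi(S_j)/\Phi(S_{j+1}))$.

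Since $\Phi(H)\le1$ and $\Phi(S_J)\ge\pi_{\min}^2$, the inner sum is at most $1+2\ln(1/\pi_{\min})$. The theorem follows from $c\le rc'$. ∎

### 3.4 Algorithms with Submodular Costs

For a submodular cost, we first replace $f$ by its modular upper bound $c$.

**Corollary 10.** *Let $K=K(m-1,\kappa)$. Worst-RDC admits the factor $Kr(1+\ln m)$, and Avg-RDC admits the factor $Kr(1+2\ln(1/\pi_{\min}))$.*

*Proof.* For Worst-RDC, run Sabato's $r(1+\ln m)$-approximation on the modular cost $c$. For Avg-RDC, run the algorithm of Theorem 8. By Lemma 1, the $f$-cost of the output is at most its $c$-cost. An $f$-optimal strategy has transcripts of size at most $m-1$, so its $c$-cost is at most $K$ times its $f$-cost. Combining these inequalities proves both claims. ∎

### 3.5 Analysis of the Bounds

Under randomized ETH, the best polynomial-time factor for modular Worst-RDC is $\min\{m,r\}$, up to powers of $\log m$. For $r\ge\log^8m$, the lower bound is Theorem 3. For smaller $r$, the upper bound is already polylogarithmic. The same characterization holds for Avg-RDC when $\pi_{\min}\ge m^{-O(1)}$.

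Taking $r=m$ rules out both $m^{1-\epsilon}$ and $r^{1-\epsilon}\,\mathrm{polylog}\,m$ for every $\epsilon>0$. In terms of $m$ alone, the optimal factor lies between $\Omega(m/\log^7m)$ and $m-1$. This holds for both objectives, for arbitrary priors, and for modular or submodular costs.

## 4 Conclusions

We determined the approximability of active learning with response-dependent costs, up to polylogarithmic factors and under randomized ETH. Two responses allow a logarithmic guarantee. One additional expensive response forces a nearly linear loss, which simple modular surrogates already achieve.

Two refinements remain open. One is the exact power of the logarithm. The other is whether nearly linear hardness holds when the number of queries is polynomial in $m$, where our lower bound is $2^{\log^{1-\epsilon}m}$.
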